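\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bV}{\mathbf V}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\clock}{\mathsf m}
\newcommand{\hist}{\mathsf h}

\title{Minimax Regret of Reinforcement Learning\\ for Controlled Hawkes Jump-Diffusions}
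\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast one can learn to control a Hawkes jump-diffusion with an unknown, action-dependent excitation kernel. The learner observes only the state and the events. Suppose that there are finitely many actions and that the kernel lies in an arbitrary class whose $L^1$ and $L^2$ metric entropies have order $\eps^{-p}$. Then the minimax regret over $n$ episodes is $n^{(p+1)/(p+2)}$ up to logarithms, for every $p>0$. This is the rate of a two-armed contextual bandit, although the state of the control problem is the whole event history. The regret is $n^{2/3}$ for monotone kernels and $\sqrt n$ for completely monotone ones. The upper bound also covers unknown drift, volatility, jump sizes and baseline, and continuous actions that enter the intensity through finitely many features. The kernel may be singular and supercritical, and the diffusion may be degenerate. The main tool is a dimension-free decoupling inequality for additive functionals of point processes.
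\end{abstract}

\section{Introduction}

An organization facing a cascade of cyber incidents rarely knows how strongly, or for how long, one incident triggers the next. Nor does it know how this depends on the defence in place. It must find out while operating, and it pays for every trial of a poor defence. A market maker facing clustered orders is in the same position. Hawkes processes describe such cascades through an excitation kernel, and the best action then depends on the times of all past events. This paper determines the cost of not knowing the kernel.

\subsection{Hawkes processes: control, approximation, and learning}

A Hawkes process \cite{Haw} with an exponential kernel has a Markovian intensity, so it can be controlled by dynamic programming \cite{BC,LWX}. For general kernels, Khabou and Talbi \cite{KT} approximate the control problem by Markovian ones using sums of exponentials. Bielecki, Mastrolia and Yan \cite{BMY}, whose model we adopt, extend this to kernels that depend on the current action. They then train an actor and a critic on a bank of exponential filters. They prove that the approximation converges, but assess the error due to learning only numerically. Acero, Plank and Zhang \cite{APZ} bound the loss caused by a finite filter bank in market making. Their bound also leaves out the training error.

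Regret bounds that account for learning are known for several Markovian models. These include linear-convex systems with jumps \cite{GHZ}, continuous-time Markov chains \cite{GZ} and discretized diffusions \cite{JXY}. Among models with memory, Chen and Hong \cite{CH} learn a service rate for a queue with Hawkes arrivals. Neuman and Zhang \cite{NZ} obtain regret $n^{3/4}$ for a linear-quadratic liquidation problem with an unknown regular propagator. We know of no earlier regret or sample complexity bound for a Hawkes system whose unknown kernel is affected by the action.

Two standard approaches fall short. The first treats $K$ filters as the features of a linear model. The usual analysis multiplies the approximation error by $\sqrt K$, and this factor cannot be removed for general features \cite{LSW}. For monotone kernels, or H\"older kernels of exponent at most $1/2$, the resulting bound is no better than linear in $n$. The second approach uses coverability \cite{XFBJK}: it dominates the laws of the history under all policies by a single measure. Here the required mass can grow exponentially with the number of events, while that number has only exponential tails.

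\subsection{Learning without Markovianization: the big picture}

Let $H(\eps)$ be the metric entropy of the class of possible baselines and kernels. Let $r$ be the number of features through which the current state and action enter the intensity. For example, $r$ is the number of actions if these are finitely many and the baseline does not depend on the state. Theorem~\ref{thm:upper} gives an algorithm whose regret over $n$ episodes is, up to logarithms, at most
\[
 r\Big(n\eps+\sqrt{n(1+H(\eps))}\Big)
\]
plus a term for the unknown drift, volatility and jump sizes. That term is $\sqrt n$ for linearly parametrized coefficients. Apart from the entropy and an integrable envelope, nothing is assumed about the dependence on the lag.

Theorem~\ref{thm:minimax} shows that the resulting exponent is optimal for \emph{every} kernel class whose $L^1$ and $L^2$ entropies have the same polynomial order. Some cases are listed below, up to logarithms.

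\begin{center}
\begin{tabular}{lcc}
\toprule
Kernel class & Minimax regret & Episodes for an $\eps$-optimal policy\\
\midrule
Entropy of order $\eps^{-p}$, $p>0$ & $n^{(p+1)/(p+2)}$ & $\eps^{-2-p}$\\
H\"older, any exponent $\alpha>0$ & $n^{(\alpha+1)/(2\alpha+1)}$ & $\eps^{-2-1/\alpha}$\\
Nonincreasing & $n^{2/3}$ & $\eps^{-3}$\\
Completely monotone, or Erlang & $n^{1/2}$ & $\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{center}

The regret per episode solves $n\eps^2=H(\eps)$. This is the equation that governs density estimation \cite{YB} and contextual bandits \cite{FR}. In this sense the memory has to be estimated, but exploring the space of histories costs only logarithmic factors.

The first ingredient is a decoupling inequality (Theorem~\ref{thm:dec}). The intensity is a sum over past events. Errors in the kernel may therefore cancel on all histories seen so far, and stop cancelling under the next policy. We show that this can happen only polylogarithmically often, whatever the kernel class. The proof needs bounds only on the laws of pairs of points. It uses a regularized form of the radial isotropic position of Tyler \cite{Tyl} and Forster \cite{For} as a potential.

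The second ingredient turns a candidate model into a policy that is robust to errors in all coefficients (Proposition~\ref{prop:robust}). Different models have mutually singular laws, so a change of measure is not available. We adapt the extremal shift of Krasovskii and Subbotin \cite{KS}. The third ingredient is a variational choice of prior (Lemma~\ref{lem:prior}). It gives the lower bound without assuming that the class is convex or contains a hypercube. The remaining tools are classical: optimism over least-squares confidence sets \cite{OV}, the least-squares contrast for point processes \cite{HRR}, and the elliptical potential \cite{APS}.

Our results are statistical. The algorithm searches a finite net of models and is not computationally efficient. We do not analyse the actor--critic method of \cite{BMY}, although the lower bound applies to it as to any other method.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:dec} proves the decoupling inequality. Section~\ref{sec:alg} gives the algorithm and its regret bound. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:ex} treats examples.

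\section{Mathematical framework and the learning problem}\label{sec:model}

Fix $T>0$, $x_0\in\R^d$ and a compact action set $A\subset\R^{d_a}$. Let $W$ be a $d$-dimensional Brownian motion. Let $\Pi^1,\dots,\Pi^m$ be Poisson measures on $(0,T]\times\R_+$ with Lebesgue intensity, independent of each other and of $W$. An admissible control is an $A$-valued process that is predictable for the usual filtration of these noises.

A \emph{model} is a tuple $M=(b,\sigma,\gamma,\mu,\Phi)$. With the Poisson embedding of \cite{BM}, its dynamics are
\begin{equation}\label{eq:sde}
\left\{
\begin{aligned}
 \dd X_t&=b(t,X_{t-},a_t)\dd t+\sigma(t,X_{t-},a_t)\dd W_t+\sum_{i=1}^m\gamma_i(t,X_{t-},a_t)\dd N^i_t,\qquad X_0=x_0,\\
 N^i_t&=\Pi^i\{(s,\theta):s\le t,\ \theta\le\lambda^i_s\},\\
 \lambda^i_t&=\mu_i(t,X_{t-},a_t)+\sum_{j=1}^m\int_{(0,t)}\Phi_{ij}(t-s,a_t)\dd N^j_s .
\end{aligned}\right.
\end{equation}
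We write $\bar N=\sum_iN^i$ and
\[
 J_M(a)=\E\Big[\int_0^Tc(t,X_t,a_t)\dd t+g(X_T)\Big],\qquad V_M=\inf_aJ_M(a),
\]
where the infimum is over all admissible controls. Euclidean and Frobenius norms are denoted by $|\cdot|$. Fix $L\ge1$ and $\beta\in[0,1)$, and set $\varpi(\tau)=(T/\tau)^\beta$ for $0<\tau\le T$.

\begin{assumption}[Standing assumptions]\label{ass:standing}
All coefficients and costs are Borel, and continuous in the action. Every model considered satisfies the following conditions.
\begin{enumerate}
\item[(S1)] The maps $b,\sigma,\gamma_i$ are bounded by $L$, and $b,\sigma$ are $L$-Lipschitz in $x$. The matrix $\sigma$ is symmetric and nonnegative definite. The maps $x\mapsto x+\gamma_i(t,x,a)$ are $1$-Lipschitz.
\item[(S2)] The baselines satisfy $0\le\mu_i\le L$ and are $L$-Lipschitz in $x$.
\item[(S3)] The kernel satisfies $0\le\Phi_{ij}(\tau,a)\le L\varpi(\tau)$.
\item[(S4)] The costs $c,g$ are bounded by $L$ and $L$-Lipschitz in $x$.
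\end{enumerate}
\end{assumption}

\begin{remark}[Scope]
We assume no ellipticity, subcriticality, identifiability or positive lower bound on the baseline. Symmetry of $\sigma$ is a normalization, since only $\sigma\sigma^\top$ can be observed. The bounds, the form of the envelope and the condition on $\gamma$ are stronger than in \cite{BMY}, where well-posedness and moment bounds are assumed instead. The condition on $\gamma$ holds when jump sizes do not depend on the state; compare \cite[Assumption~1.3]{KT}.
\end{remark}

The letter $C$ denotes constants that depend only on $T,L,\beta,m,d$ and $|x_0|$. The number of episodes is $n\ge3$, and $u\lesssim v$ means $u\le C(\log n)^Cv$. In the upper bounds we may and do assume that $n$ exceeds a large constant.

\begin{lemma}\label{lem:tails}
For every admissible control, \eqref{eq:sde} has a unique strong solution. Moreover,
\[
 \Prob\Big(\bar N_T+\sup_{t\le T}|X_t|\ge u\Big)\le Ce^{-u/C},\qquad u\ge0 .
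\]
\end{lemma}

\begin{proof}
Between events, $X$ solves a Lipschitz equation and $\lambda$ is integrable. So the solution is uniquely constructed up to each event time $T_k$. Choose $\rho>0$ with $mL\int_0^Te^{-\rho u}\varpi(u)\dd u\le1/4$, and put $h(t)=e^{-\rho t}$. Since $e^h-1\le2h$, Fubini's theorem gives
\[
 K_t:=\int_0^t(e^{h(s)}-1)\sum_i\lambda^i_s\dd s\le2mLT+\frac12\int_0^th\dd\bar N .
\]
The process $\exp(\int_0^th\dd\bar N-K_t)$, stopped at $T_k$, is a nonnegative local martingale. Hence $\E\exp(\frac12e^{-\rho T}\bar N_{T\wedge T_k})\le e^{2mLT}$. Letting $k\to\infty$ gives nonexplosion and the tail of $\bar N_T$. The tail of $X$ follows from the boundedness of $b,\sigma,\gamma$.
\end{proof}

The same proof gives well-posedness and finite moments when the system starts at a later time from a finite event history.

\paragraph{Episodes and regret.}
The learner knows the costs, the constants above, and a class $\mathcal M=\mathcal D\times\mathcal G$ containing the true model $M^*$. Here $\mathcal D$ is a class of triples $(b,\sigma,\gamma)$ and $\mathcal G$ is a class of pairs $(\mu,\Phi)$.

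A \emph{policy} is a Borel rule $a_t=\pi(t,(X_s,N_s)_{s<t})$ under which \eqref{eq:sde} has a unique strong solution. Rules that update the action on a finite time grid always qualify. A learning algorithm chooses the policy $\pi_k$ of episode $k$ from the paths of $(X,N)$ in earlier episodes and an independent random seed. The noises of different episodes are independent. The regret and the minimax regret are
\[
 \Reg_n(M^*)=\E\sum_{k=1}^n\big(J_{M^*}(\pi_k)-V_{M^*}\big),\qquad
 \mathcal R_n(\mathcal M)=\inf_{\text{algorithms}}\ \sup_{M^*\in\mathcal M}\Reg_n(M^*).
\]

For a pair $F=(\mu,\Phi)$ of either sign, let $\lambda^{F,i}_t$ be the last line of \eqref{eq:sde} computed with $F$ along the observed path. Set
\[
 \|F\|^2=\max_i\int_0^T\sup_{x,a}|\mu_i(t,x,a)|^2\dd t\ \vee\ \max_{i,j}\int_0^T\sup_a|\Phi_{ij}(\tau,a)|^2\frac{\dd\tau}{\varpi(\tau)} .
\]
Let $H(\eps)$ be the logarithm of the size of a smallest $\eps$-net $\mathcal G_\eps\subset\mathcal G$ for this seminorm.

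\begin{assumption}[Complexity of the class]\label{ass:class}
There are $\eps,\eta\in[1/n,1]$ and integers $1\le r,q,S\le n$ such that $H(\eps)<\infty$ and the following hold.
\begin{enumerate}
\item[(A1)] There are continuous maps $\psi^0(t,x,a)$ and $\psi^1(a)$ into the unit ball of $\R^r$ with this property. The difference of any two elements of $\mathcal G$ is within $\|\cdot\|$-distance $\eps$ of a pair
\begin{equation}\label{eq:rank}
 \mu_i(t,x,a)=u_i(t)\cdot\psi^0(t,x,a),\qquad\Phi_{ij}(\tau,a)=\phi_{ij}(\tau)\cdot\psi^1(a),
\end{equation}
where $u_i,\phi_{ij}$ are Borel, $|u_i|\le Ln$ and $|\phi_{ij}|\le Ln\varpi$.
\item[(A2)] For $j\le S$ there are continuous maps $w_j(t,x,a)\in[0,1]$ and $\chi_j(t,x,a)\in\R^q$. They satisfy $\sum_jw_j=1$ on $\{|x|\le\log^2n\}$ and $|\chi_j|\le1$ on $\{w_j>0\}$. For each $j$ and each scalar entry $f$ of an element of $\mathcal D$, some $\theta$ with $|\theta|\le Ln$ satisfies $|f-\theta\cdot\chi_j|\le\eta$ on $\{w_j>0\}$.
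\end{enumerate}
\end{assumption}

\begin{remark}
Condition (A1) concerns only the current state and action. It does not restrict the dependence on time or lag. If $A$ is finite and the unknown part of $\mu$ does not depend on $x$, it holds with $r=|A|$ for every kernel class. Condition (A2) holds with $S=1$ and $\eta=1/n$ for bounded linear combinations of $q$ known bounded continuous functions. It also covers H\"older classes; see Section~\ref{sec:ex}.
\end{remark}

\paragraph{Localization.}
Let $\kappa=\lceil\log^2n\rceil$ and $\zeta=T\wedge T_\kappa\wedge\inf\{t:|X_t|>\log^2n\}$. By Lemma~\ref{lem:tails}, $\Prob(\zeta<T)\le n^{-4}$ for all models and controls.

Let $\omega_t=\varpi(t-s)$, where $s$ is the last event strictly before $t$. If there is none, let $\omega_t=1$. Then $\omega_t\ge1$, and $\omega_t\ge\varpi(t-s')$ for every event $s'<t$. For $t\le\zeta$ there are at most $\kappa-1$ such events. Therefore, pathwise,
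\begin{equation}\label{eq:basic}
 \lambda^i_t\le L\kappa\,\omega_t\quad(t\le\zeta),\qquad
 \int_0^\zeta\omega_t\dd t\le C\kappa,\qquad
 \int_0^\zeta(\lambda^{F,i}_t)^2\frac{\dd t}{\omega_t}\le\kappa^2\|F\|^2 .
\end{equation}
The first bound holds for the intensity of any model computed along the path. The third is Minkowski's inequality. The last two together give $\int_0^\zeta|\lambda^{F,i}_t|\dd t\lesssim\|F\|$.

\section{Decoupling of the Hawkes memory}\label{sec:dec}

\subsection{Additive functionals of random configurations}

Let $(E,\nu)$ be a measure space with $1\le\Lambda:=\nu(E)<\infty$. A \emph{configuration} is a random list $(\xi_j,\psi_j)_{j\le K}$ with $1\le K<\infty$, $\xi_j\in E$, $\psi_j\in\R^r$ and $|\psi_j|\le1$. It is defined under a measure of total mass at most one. We call it \emph{pairwise dominated} by $\nu$ if
\begin{equation}\label{eq:pair}
 \E\sum_jf(\xi_j)\le\int f\dd\nu,\qquad
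 \E\sum_{j\ne j'}f'(\xi_j,\xi_{j'})\le\iint f'\dd\nu\dd\nu
\end{equation}
for all measurable $f,f'\ge0$. The vectors $\psi_j$ may depend on the whole list in any way.

\begin{theorem}[Decoupling inequality]\label{thm:dec}
Let $v_1,\dots,v_n:E\to\R^r$ be measurable, with
$\Gamma:=\int\log(1+\sum_l|v_l|^2)\dd\nu<\infty$. Put $Z_l=\sum_{j\le K}v_l(\xi_j)\cdot\psi_j$. Suppose that the configuration is pairwise dominated by $\nu$ under each of $\Prob_1,\dots,\Prob_n$. Then
\[
 \sum_{k=1}^n\E_k\bigg[\frac{Z_k^2}{K+\sum_{l\ge k}Z_l^2}\bigg]\le200\,r\Lambda(1+r\Gamma)\log^2n .
\]
\end{theorem}

No dimension of the span of the $v_l$ appears. The proof constructs a matrix that shrinks the directions shared by many values of $(v_k,\dots,v_n)$. After shrinking, different points are almost orthogonal and cannot cancel. A determinant keeps track of the total amount of shrinking.

\begin{proof}
Let $\bV_k(\xi)$ be the matrix with rows $v_k(\xi),\dots,v_n(\xi)$. For $h\in(0,1]$, set $G_{n+1}(h)=0$ and
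\[
 G_k(h)=\min_{0\prec R\preceq I}\Big\{\int\log\det(I_r+\bV_k^\top R\bV_k)\dd\nu-h\log\det R\Big\}.
\]
The first term is continuous in $R$ and lies in $[0,r\Gamma]$. The second is nonnegative, vanishes at $R=I$, and tends to infinity as $R$ becomes singular. So the minimum is attained and $0\le G_k(h)\le r\Gamma$.

Fix $k$, $h$ and a minimizer $R$. Write $\bV=\bV_k$, let $e$ be the first coordinate vector, and define
\[
 \alpha=e^\top Re\in(0,1],\quad\Sigma=I_r+\bV^\top R\bV,\quad U=R^{1/2}\bV\Sigma^{-1/2},\quad y=\Sigma^{-1/2}\bV^\top Re .
\]
The last three are functions on $E$, and $U^\top U=I_r-\Sigma^{-1}$.

\paragraph{Step 1: isotropy.}
Let $z$ be a unit vector and $0<s<1$. The matrix $R^{1/2}(I-szz^\top)R^{1/2}$ is feasible. Minimality and the matrix determinant lemma give
\[
 0\le\int\log(1-s|U^\top z|^2)\dd\nu-h\log(1-s)\le-s\int|U^\top z|^2\dd\nu-h\log(1-s).
\]
Divide by $s$ and let $s\downarrow0$. This shows $\int UU^\top\dd\nu\preceq hI$. The trace of this matrix is at most $r\Lambda$, so
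\begin{equation}\label{eq:iso}
 \iint|U(\xi)^\top U(\xi')|^2\,\nu(\mathrm d\xi)\nu(\mathrm d\xi')=\Tr\Big[\Big(\int UU^\top\dd\nu\Big)^2\Big]\le hr\Lambda .
\end{equation}

\paragraph{Step 2: the increment of the potential.}
Write $R=\alpha^{-1}Ree^\top R+\operatorname{diag}(0,R')$. The Schur complement $R'$ satisfies $0\prec R'\preceq I$ and $\det R=\alpha\det R'$. For $k=n$ it is the empty matrix, with determinant one. By the determinant lemma,
\[
 \det(I_r+\bV_{k+1}^\top R'\bV_{k+1})=(1-|y|^2/\alpha)\det\Sigma .
\]
Use $R'$ as a competitor in $G_{k+1}(h)$. Since $\log x\le x-1$ and $\alpha\le1$, we obtain
\begin{equation}\label{eq:incr}
 g_k(h):=G_k(h)-G_{k+1}(h)\ge\int|y|^2\dd\nu+h(1-\alpha)\ge0 .
\end{equation}

\paragraph{Step 3: absence of cancellation.}
A subscript $j$ on $U,\Sigma,y$ denotes evaluation at $\xi_j$. Put
\[
 \bZ=(Z_k,\dots,Z_n)^\top,\qquad z_j=\Sigma_j^{1/2}\psi_j,\qquad\Xi=\sum_{j\ne j'}|U_j^\top U_{j'}|^2 .
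\]
Then $R^{1/2}\bZ=\sum_jU_jz_j$ and $|U_jz_j|^2=|z_j|^2-|\psi_j|^2$. Expand the square and apply the Cauchy--Schwarz inequality to the cross terms:
\[
 |\bZ|^2\ge|R^{1/2}\bZ|^2\ge(1-\sqrt\Xi)\sum_j|z_j|^2-K .
\]
Thus $\sum_j|z_j|^2\le2(K+|\bZ|^2)$ on $\{\Xi\le1/4\}$. Next, because $0\preceq I-R\preceq I$,
\[
 Z_k=e^\top(I-R)\bZ+\sum_jy_j\cdot z_j,\qquad\big(e^\top(I-R)\bZ\big)^2\le(1-\alpha)|\bZ|^2 .
\]
So the ratio $\varrho_k=Z_k^2/(K+|\bZ|^2)$ satisfies
\[
 \varrho_k\le2(1-\alpha)+4\sum_j|y_j|^2\qquad\text{on }\{\Xi\le1/4\}.
\]
Let $u>0$ satisfy $g_k(h)\le hu/4$. Then $2(1-\alpha)\le u/2$ by \eqref{eq:incr}. Markov's inequality, \eqref{eq:pair}, \eqref{eq:iso} and \eqref{eq:incr} now give
\begin{equation}\label{eq:tail}
 \Prob_k(\varrho_k>u)\le4hr\Lambda+8g_k(h)/u\le6hr\Lambda .
\end{equation}

\paragraph{Step 4: choice of the scale.}
Let $\mathcal S=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$ and $\bar g_k=1/n+\sum_{h\in\mathcal S}g_k(h)$. The increments telescope, so $\sum_k\bar g_k\le1+4r\Gamma\log n$.

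Let $u\in(0,1]$. If $4\bar g_k/u\le1$, choose $h\in\mathcal S$ with $4\bar g_k/u\le h\le8\bar g_k/u$. Then \eqref{eq:tail} applies and gives $\Prob_k(\varrho_k>u)\le48r\Lambda\bar g_k/u$. If $4\bar g_k/u>1$, this bound is trivial. Since $\varrho_k\le1$, integration over $u\in[1/n,1]$ yields
\[
 \E_k\varrho_k\le1/n+48r\Lambda\bar g_k\log n .
\]
Summing over $k$ proves the theorem.
\end{proof}

\subsection{Bursts of events and the cost of exploration}

We now show that kernels which fit the earlier policies also fit the next one, on average. If $\beta=0$, the events themselves can serve as the points $\xi_j$. For singular kernels, close pairs of events violate \eqref{eq:pair}, so we first group them into bursts.

\begin{proposition}\label{prop:explore}
Assume (A1) and fix $i\le m$. Let $\E_1,\dots,\E_n$ be the expectations in the model $M^*$ under any $n$ admissible controls. Let $F_1,\dots,F_n$ be differences of elements of $\mathcal G$ such that
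\[
 \sum_{l<k}\E_l\int_0^\zeta(\lambda^{F_k,i}_t)^2\frac{\dd t}{\omega_t}\le B\qquad\text{for all }k\le n .
\]
Then
\[
 \sum_{k=1}^n\E_k\int_0^\zeta|\lambda^{F_k,i}_t|\dd t\lesssim r\Big(n\eps+\sqrt{n(1+B)}\Big).
\]
\end{proposition}

\begin{proof}
Let $Z_k(t)$ be the $i$-th intensity computed with the approximation \eqref{eq:rank} of $F_k$. Denote the coefficients of this approximation by $u^k_i,\phi^k_{ij}$. By \eqref{eq:basic}, replacing $\lambda^{F_k,i}$ by $Z_k$ changes the sum to be bounded by $\lesssim n\eps$. Since $\|F_k\|\le C$, we also have
\begin{equation}\label{eq:insample}
 \sum_{l\le k}\E_l\int_0^\zeta Z_k(t)^2\frac{\dd t}{\omega_t}\lesssim B':=1+B+n\eps^2 .
\end{equation}

\paragraph{Step 1: bursts.}
Fix $t\in(0,T]$. Let $u_0$ be the largest number in $(0,T]$ with $mL\kappa\int_0^{u_0}\varpi\le1/2$. Then $\varpi(u_0)\lesssim1$. Split the events in $(0,t)\cap(0,\zeta]$ into maximal runs whose consecutive gaps are at most $u_0$, and call these runs bursts. The points $\xi_j$ are the bursts together with one extra point $\partial$, which represents the baseline.

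Thus $E$ consists of $\partial$ and of lists $\xi=(s_1,j_1;\dots;s_\ell,j_\ell)$ of times and types. These satisfy $1\le\ell\le\kappa$, $0<s_1<\dots<s_\ell<t$ and $s_h-s_{h-1}\le u_0$. Let $\nu_0$ give mass one to $\partial$. On the lists, let it have density
\[
 L\kappa\varpi(u_0)\prod_{h=2}^\ell L\kappa\varpi(s_h-s_{h-1})
\]
with respect to Lebesgue measure in the times and counting measure in the types. We claim that, for every $h\ge1$, every $k$ and every $f\ge0$,
\begin{equation}\label{eq:fact}
 \E_k\sum_{j_1,\dots,j_h\text{ distinct}}f(\xi_{j_1},\dots,\xi_{j_h})\le\int f\dd\nu_0^{\otimes h}.
\end{equation}

The point $\partial$ occurs exactly once, and different time orderings of the bursts occupy disjoint regions. So it suffices to treat bursts in chronological order. Write the sum as iterated integrals against $N$. Drop the requirement that a burst cannot be extended to the right, which only enlarges the sum. Each time variable $s\le\zeta$ is then subject to a predictable condition of one of two kinds.
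\begin{itemize}
\item If $s$ starts a burst, there is no event in $[s-u_0,s)$. By \eqref{eq:basic}, the intensity at $s$ is at most $L\kappa\varpi(u_0)$.
\item Otherwise there is no event between the preceding variable $s'$ and $s$. The intensity at $s$ is then at most $L\kappa\varpi(s-s')$.
\end{itemize}
Applying the compensation formula from the last variable to the first gives \eqref{eq:fact}.

\paragraph{Step 2: a weighted measure.}
Put $\omega(\partial)=1$, $\omega(\xi)=\varpi(t-s_\ell)$ and $\nu=\omega\,\nu_0$. Integrate first over $s_1$ with the gaps fixed. Each further event then contributes a factor at most $1/2$. Since $\varpi$ and $\varpi\log\varpi$ are integrable,
\begin{equation}\label{eq:mass}
 \Lambda=\nu(E)\lesssim1,\qquad\int\log\omega\dd\nu\lesssim1 .
\end{equation}
On $\{t\le\zeta\}$ we have $\omega_t\le\sum_j\omega(\xi_j)$. So \eqref{eq:fact} with $h=2$ and $h=3$ gives
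\[
 \E_k\Big[\one_{t\le\zeta}\,\omega_t\sum_{j\ne j'}f(\xi_j,\xi_{j'})\Big]
 \le\iint f(\xi,\xi')\big(\omega(\xi)+\omega(\xi')+\Lambda\big)\dd\nu_0\dd\nu_0\le3\Lambda\iint f\dd\nu\dd\nu .
\]
In the same way, the weighted single sum is at most $2\Lambda\int f\dd\nu$, and $\E_k[\one_{t\le\zeta}\,\omega_t]\le\Lambda$. Hence the measures $(3\Lambda)^{-1}\one_{t\le\zeta}\,\omega_t\,\Prob_k$ have mass at most one and satisfy \eqref{eq:pair}.

\paragraph{Step 3: decoupling.}
Set $v_k(\partial)=u^k_i(t)$ and $v_k(\xi)=\sum_{h\le\ell}\phi^k_{ij_h}(t-s_h)$. Attach the vector $\psi^0(t,X_{t-},a_t)$ to $\partial$ and the vector $\psi^1(a_t)$ to every burst. On $\{t\le\zeta\}$, the resulting additive functional is $Z_k(t)$, and $K\le\kappa$. Also $|v_k|\le Ln\kappa\omega$, so $\Gamma\lesssim1$ by \eqref{eq:mass}.

Let $D_k(t)=\kappa+\sum_{l\ge k}Z_l(t)^2$. Theorem~\ref{thm:dec} gives, uniformly in $t$,
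\[
 \sum_k\E_k\big[\one_{t\le\zeta}\,\omega_tZ_k(t)^2/D_k(t)\big]\lesssim r^2 .
\]
Exchanging the two sums and using \eqref{eq:insample} gives $\sum_k\E_k\int_0^\zeta D_k(t)\,\omega_t^{-1}\dd t\lesssim nB'$. By the Cauchy--Schwarz inequality, $\sum_k\E_k\int_0^\zeta|Z_k|\dd t\lesssim r\sqrt{nB'}$.
\end{proof}

\section{Controlled Hawkes and optimistic learning}\label{sec:alg}

\subsection{Stability and robust policies}

Fix $\delta>0$. Consider two models $M,\hat M$ with controls $a,\hat a$, and let $(X,N)$ be the solution for $(M,a)$. We measure all discrepancies along this one path. Put
\[
 \Delta b_t=b(t,X_{t-},a_t)-\hat b(t,X_{t-},\hat a_t),
\]
and define $\Delta\sigma,\Delta\gamma_i,\Delta c,\Delta\lambda^i$ in the same way. In particular, both intensities in $\Delta\lambda^i$ are computed from $(X,N)$. Define the random measure
\begin{equation}\label{eq:err}
 \mathcal E(\mathrm dt)=\Big(\delta+|\Delta c_t|+\sum_i|\Delta\lambda^i_t|\Big)\dd t
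 +\frac{|\Delta b_t|^2+|\Delta\sigma_t|^2}{\delta}\dd t+\frac{\bar N_t^2}{\delta}\sum_i|\Delta\gamma_{i,t}|^2\dd N^i_t
\end{equation}
and the penalty
\[
 \Psi_t(z,k)=\delta^{-1}e^{C_0(T-t)}\,\frac{k+2}{k+1}\,|z|^2 .
\]
The constant $C_0$ is fixed in the next proof. No constant in this subsection depends on $\delta$.

\begin{lemma}[Stability up to the first unmatched event]\label{lem:coupling}
Start $(M,a)$ from $x$ and $(\hat M,\hat a)$ from $y$ at time $s$, with the same event history and the same noises. Let $X,Y$ be their states, and let $\tau$ be the first time of an event accepted by only one of them. With $C_1=2L(T+1)$ and $s<s'\le T$,
\begin{multline*}
 \E\Big[\one_{\tau>s'}\Psi_{s'}(X_{s'}-Y_{s'},\bar N_{s'})+C_1\one_{\tau\le s'}+\int_s^{s'}|c(t,X_t,a_t)-c(t,Y_t,\hat a_t)|\dd t\Big]\\
 \le\Psi_s(x-y,\bar N_s)+C\,\E\,\mathcal E((s,s']).
\end{multline*}
In particular,
\begin{equation}\label{eq:stab}
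 |J_M(a)-J_{\hat M}(\hat a)|\le C\,\E\,\mathcal E((0,T]).
\end{equation}
\end{lemma}

\begin{proof}
Let $D=X-Y$. Up to $\tau$, the two intensities of type $i$ differ by at most $|\Delta\lambda^i|+L|D|$. Hence
\[
 \Prob(\tau\le s')\le\E\int_s^{s'\wedge\tau}\Big(\sum_i|\Delta\lambda^i_t|+mL|D_t|\Big)\dd t .
\]
The running costs differ by at most $|\Delta c|+L|D|$ before $\tau$, and by at most $2L$ afterwards. Since $|D|\le\delta+|D|^2/\delta$, the second and third terms of the statement have expectation at most
\begin{equation}\label{eq:absorb}
 C\,\E\,\mathcal E((s,s'])+C_2\,\delta^{-1}\E\int_s^{s'\wedge\tau}|D_t|^2\dd t
\end{equation}
for a constant $C_2$. Take $C_0=1+2L+2L^2+C_2$.

Apply It\^o's formula to $\one_{t<\tau}\Psi_t(D_t,\bar N_t)$. Before $\tau$ and between events, the drift of $|D|^2$ is at most $(1+2L+2L^2)|D|^2+|\Delta b|^2+2|\Delta\sigma|^2$. So the drift of $\Psi$ is at most
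\[
 \delta^{-1}\big(-C_2|D|^2+C|\Delta b|^2+C|\Delta\sigma|^2\big).
\]
At a common event of type $i$, (S1) gives $|D_t|\le|D_{t-}|+|\Delta\gamma_{i,t}|$. By the Cauchy--Schwarz inequality,
\[
 \frac{k+3}{k+2}(u+v)^2\le\frac{k+2}{k+1}u^2+(k+2)(k+3)v^2 .
\]
Thus $\Psi$ increases by at most $C\delta^{-1}\bar N_t^2|\Delta\gamma_{i,t}|^2$ at such an event. At $\tau$ the process drops to zero. The Brownian integral is a martingale by Lemma~\ref{lem:tails}. Take expectations and add \eqref{eq:absorb} to obtain the first claim.

For \eqref{eq:stab}, bound $|g(X_T)-g(Y_T)|$ by $C_1$ on $\{\tau\le T\}$. On the complement, bound it by $L|D_T|\le\Psi_T+L^2\delta$, and note that $\mathcal E((0,T])\ge\delta T$.
\end{proof}

\begin{proposition}[Robust policy]\label{prop:robust}
For every model $\hat M$ there is a policy $\pi^{\hat M}$, with actions updated on a finite grid, such that for every model $M$
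\[
 J_M(\pi^{\hat M})\le V_{\hat M}+C\,\E\,\mathcal E((0,T]).
\]
Here $\mathcal E$ is computed along the path of $M$ under $\pi^{\hat M}$, with $\hat a=a$.
\end{proposition}

\begin{proof}
\emph{Step 1: a grid problem for $\hat M$.}
Elementary processes are dense among predictable ones, and $A$ is compact. So each admissible $a$ is a limit in $\dd t\otimes\Prob$-measure of admissible controls $a^j$ that are constant on a grid and take finitely many values. Apply \eqref{eq:stab} to $(\hat M,a)$ and $(\hat M,a^j)$ with an arbitrary parameter $\delta'$. The path in \eqref{eq:err} does not depend on $j$. Compensation and dominated convergence give $\limsup_j|J_{\hat M}(a)-J_{\hat M}(a^j)|\le C\delta'$. Hence $J_{\hat M}(a^j)\to J_{\hat M}(a)$.

We can therefore fix a grid $0=t_0<\dots<t_I=T$ and a finite set $A_0\subset A$ that carry a $\delta$-optimal control for $\hat M$. Write $\hist$ for an event history and $|\hist|$ for its length. Put $\hat V_I=g$ and
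\[
 \hat V_l(y,\hist)=\min_{a\in A_0}\E^{\hat M,a}_{t_l,y,\hist}\Big[\int_{t_l}^{t_{l+1}}c(t,Y_t,a)\dd t+\hat V_{l+1}(Y_{t_{l+1}},\hat\hist_{t_{l+1}})\Big].
\]
These functions are Borel and bounded by $C_1/2$. Future noise is independent of the past, so backward induction gives $\hat V_0(x_0,\emptyset)\le V_{\hat M}+\delta$.

Each $\hat V_l$ is continuous in $y$. Indeed, apply Lemma~\ref{lem:coupling} with equal models, equal constant actions and parameter $|x-y|$. As $y\to x$, the histories agree with probability tending to one, and the states converge in probability. Continuity then follows by backward induction.

\emph{Step 2: the extremal shift.}
Define
\[
 U_l(x,\hist)=\inf_y\big\{\hat V_l(y,\hist)+\Psi_{t_l}(x-y,|\hist|)\big\}.
\]
Then $|U_l|\le C_1/2$, $U_0\le\hat V_0$ and $U_I\ge g-L^2\delta$. At time $t_l$ the policy observes $(x,\hist)$. It takes the first $y$, in a fixed enumeration of $\mathbb Q^d$, that attains the infimum within $\delta/I$. It then plays on $(t_l,t_{l+1}]$ the first action that attains $\hat V_l(y,\hist)$. This rule is Borel.

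For the analysis, couple $M$ started at $(x,\hist)$ with $\hat M$ started at $(y,\hist)$, both under this action. At time $t_{l+1}$,
\[
 U_{l+1}(X,\hist_{t_{l+1}})\le\hat V_{l+1}(Y,\hat\hist_{t_{l+1}})+\one_{\tau>t_{l+1}}\Psi_{t_{l+1}}(X-Y,\bar N)+C_1\one_{\tau\le t_{l+1}} .
\]
Lemma~\ref{lem:coupling} therefore gives, conditionally on the past,
\[
 \E\Big[\int_{t_l}^{t_{l+1}}c(t,X_t,a_t)\dd t+U_{l+1}(X_{t_{l+1}},\hist_{t_{l+1}})\Big]\le U_l(x,\hist)+\frac\delta I+C\,\E\,\mathcal E((t_l,t_{l+1}]).
\]
Summing over $l$ proves the claim.
\end{proof}

\subsection{Confidence sets and the full algorithm}

From now on Assumption~\ref{ass:class} holds, $H=H(\eps)$, and $\delta=q(\eta+\sqrt{S/n})$.

\paragraph{Candidates.}
For each element of $\mathcal D$, fix vectors $\theta$ as in (A2). Round them towards zero to the lattice $(nq)^{-1}\mathbb Z^q$. The approximation error becomes at most $2\eta$, and each vector takes at most $n^{Cq}$ values. Keep one element of $\mathcal D$ for each list of rounded vectors that occurs, and call the resulting finite set $\mathcal D_n$.

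The candidates are the models in $\mathcal D_n\times\mathcal G_\eps$. Let $M^\circ$ be a candidate that has the same list as $M^*$ and whose pair $(\mu,\Phi)$ is within $\eps$ of the true one.

\paragraph{Tests.}
A test consists of a true signal $f^*$, a clock $\clock$, an output $O$, a weight $w$, and a predictor $f^M$ for each candidate. There is a \emph{local} test for each scalar entry of $(b,\sigma,\gamma)$ and each $j\le S$. There is an \emph{intensity} test for each $i\le m$. In the table, functions are evaluated at $(t,X_{t-},a_t)$, and $X^c$ is $X$ minus the sum of its jumps.
\begin{center}
\begin{tabular}{lllll}
\toprule
$f^*$ & $\dd\clock$ & $\dd O$ & $w$ & $f^M$\\
\midrule
entry of $b^*$ & $\dd t$ & entry of $\dd X^c$ & $w_j$ & $\theta^M\cdot\chi_j$\\
entry of $\sigma^*$ & $\dd t$ & entry of $(\mathrm d\langle X^c\rangle/\mathrm dt)^{1/2}\dd t$ & $w_j$ & $\theta^M\cdot\chi_j$\\
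entry of $\gamma_i^*$ & $\dd N^i$ & entry of $(X_t-X_{t-})\dd N^i$ & $w_j$ & $\theta^M\cdot\chi_j$\\
$\lambda^i$ & $\dd t$ & $\dd N^i$ & $1/\omega_t$ & $\lambda^{(\mu,\Phi),i}$\\
\bottomrule
\end{tabular}
\end{center}
Let $\int_{<k}$ denote the sum, over the episodes before $k$, of integrals over $(0,\zeta]$. Define
\[
 \mathcal L_k(f)=\int_{<k}wf\,(f\dd\clock-2\dd O),\qquad Q_k(f)=\int_{<k}w(f-f^*)^2\dd\clock .
\]
The losses $\mathcal L_k(f^M)$ are functions of the data. Indeed, the integrands against $X^c$ are left-continuous with right limits. So these integrals and the bracket have pathwise versions that do not depend on the model \cite{Kar}.

The \emph{budget} of a local test is $B_k=q+\eta^2\int_{<k}w\dd\clock$. That of an intensity test is $B_k=1+H+n\eps^2$.

\begin{algorithm}[H]
\caption{Optimistic Hawkes control}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,n$}
\State Retain the candidates $M$ with $\mathcal L_k(f^M)\le\min_{M'}\mathcal L_k(f^{M'})+\kappa^3B_k$ in every test.
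\State Let $M_k$ minimize $V_M$ among them. If none is retained, take any candidate.
\State Run the policy $\pi_k=\pi^{M_k}$ of Proposition~\ref{prop:robust} and record $(X,N)$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a fixed predictor $f$, let $\bar Q_k(f)$ be obtained from $Q_k(f)$ by replacing each episode's term by its conditional expectation given the earlier episodes.

\begin{lemma}\label{lem:conf}
There is an event $\Omega_0$ of probability at least $1-n^{-2}$ on which the following holds for all $k\le n$. The candidate $M^\circ$ is retained. Every retained $M$ satisfies $Q_k(f^M)\le4\kappa^3B_k$ in all tests, and $\bar Q_k(f^M)\le C\kappa^3B_k$ in the intensity tests.
\end{lemma}

\begin{proof}
Fix a test, a predictor $f$ and an index $k$. Then
\[
 \mathcal L_k(f)-\mathcal L_k(f^*)=Q_k(f)-2Y,\qquad Y=\int_{<k}w(f-f^*)(\mathrm dO-f^*\dd\clock).
\]
For $\sigma$ and $\gamma$ we have $Y=0$. For $b$, the variable $Y$ is a continuous martingale integral with bracket at most $L^2Q_k(f)$. For an intensity test, \eqref{eq:basic} gives $|w(f-f^*)|\le L\kappa$ and $wf^*\le L\kappa$.

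Let $\vartheta=1/(4L^2\kappa)$. Use the exponential supermartingales, with $e^z-1-z\le z^2$ for $|z|\le1$ in the jump case. They give $\E\exp(\pm\vartheta Y-\vartheta Q_k(f)/4)\le1$. Thus
\[
 |Y|\le Q_k(f)/4+4L^2\kappa x\qquad\text{with probability at least }1-2e^{-x}.
\]
In an intensity test each episode contributes at most $C\kappa^2$ to $Q_k(f)$, by \eqref{eq:basic}. The inequality $e^{-z}\le1-z/2$ on $[0,1]$ then gives $\bar Q_k(f)\le2Q_k(f)+C\kappa^2x$ with probability at least $1-e^{-x}$.

Take $x=Cq\log n$ in local tests and $x=H+C\log n$ in intensity tests. A union bound over tests, predictors and $k$ defines $\Omega_0$. On this event, for large $n$,
\begin{equation}\label{eq:ls}
 \tfrac12Q_k(f)-\kappa^2B_k\le\mathcal L_k(f)-\mathcal L_k(f^*)\le\tfrac32Q_k(f)+\kappa^2B_k .
\end{equation}
By (A2) and \eqref{eq:basic}, $Q_k(f^{M^\circ})\le\kappa^2B_k$. So the loss of $M^\circ$ exceeds the minimum by at most $\frac72\kappa^2B_k$, and $M^\circ$ is retained. If $M$ is retained, comparison with $M^\circ$ in \eqref{eq:ls} gives $\frac12Q_k(f^M)\le(\kappa^3+\frac72\kappa^2)B_k$. Both bounds follow.
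\end{proof}

\subsection{The regret bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:standing} and~\ref{ass:class}, Algorithm~\ref{alg} satisfies
\[
 \sup_{M^*\in\mathcal M}\Reg_n(M^*)\le C(\log n)^C\Big[r\Big(n\eps+\sqrt{n(1+H(\eps))}\Big)+q\Big(n\eta+\sqrt{nS}\Big)\Big].
\]
The constant $C$ depends only on $T,L,\beta,m,d$ and $|x_0|$.
\end{theorem}

\begin{proof}
All measures $\mathcal E$ below are computed along the true system with $\hat a=a$, so $\Delta c=0$. Let $\mathcal E_k$ be the measure of episode $k$, with $\hat M=M_k$.

\paragraph{Step 1: optimism.}
For any candidate and any control,
\[
 \mathcal E((\zeta,T])\le\delta T+C(1+\delta^{-1})(1+\bar N_T^3)\one_{\zeta<T}.
\]
This has expectation at most $C\delta$, because $\delta\ge n^{-1/2}$ and $\Prob(\zeta<T)\le n^{-4}$.

Before $\zeta$, the entries of $(b,\sigma,\gamma)$ in $M^\circ$ and $M^*$ differ by at most $4\eta$. Their intensities differ by $\lesssim\eps$ in $L^1(0,\zeta)$. Since $\eta\le\delta$, \eqref{eq:stab} gives $|V_{M^\circ}-V_{M^*}|\lesssim\delta+\eps$. On $\Omega_0$ we have $V_{M_k}\le V_{M^\circ}$ for every $k$. Proposition~\ref{prop:robust} now yields
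\begin{equation}\label{eq:decomp}
 \Reg_n(M^*)\lesssim n(\delta+\eps)+\E\sum_k\mathcal E_k((0,\zeta]).
\end{equation}
Each $\mathcal E_k((0,\zeta])$ is $\lesssim\delta+\sqrt n$. So the complement of $\Omega_0$ is negligible in the next two steps.

\paragraph{Step 2: drift, volatility and jump sizes.}
Work on $\Omega_0$ and fix a local test. Let $\vartheta_k=\theta^{M_k}-\theta^{M^\circ}$. Let $A_k=\int_0^\zeta w_j\chi_j\chi_j^\top\dd\clock$ in episode $k$, and $\Sigma_k=n^{-2}I+\sum_{l<k}A_l$. Lemma~\ref{lem:conf} gives
\[
 \vartheta_k^\top\Sigma_k\vartheta_k\le4L^2+2Q_k(f^{M_k})+2Q_k(f^{M^\circ})\lesssim B_{n+1}.
\]
The predictors are bounded on $\{w_j>0\}$, and $\clock((0,\zeta])\le T+\kappa$. So we also have $\vartheta_k^\top A_k\vartheta_k\lesssim1$. Hence
\[
 \vartheta_k^\top A_k\vartheta_k\lesssim B_{n+1}\min\{1,\Tr(\Sigma_k^{-1}A_k)\}\le2B_{n+1}\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.
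\]
The sum over $k$ is $\lesssim qB_{n+1}$.

On $\{w_j>0\}$, the error in the coefficient itself differs from $\vartheta_k\cdot\chi_j$ by at most $4\eta$. Now sum over $j$. Since $\sum_jw_j=1$, the budgets add up to $\lesssim qS+n\eta^2$. The total squared error over all episodes is therefore $\lesssim q^2S+qn\eta^2\le n\delta^2$. As $\bar N_\zeta\le\kappa$, the quadratic terms of \eqref{eq:err} contribute $\lesssim n\delta$ to \eqref{eq:decomp}.

\paragraph{Step 3: baseline and kernel.}
Let $F_k$ be the difference between the pairs $(\mu,\Phi)$ of $M_k$ and $M^*$. Given the earlier episodes, the intensity term of $\mathcal E_k((0,\zeta])$ has expectation $\sum_i\E_k\int_0^\zeta|\lambda^{F_k,i}_t|\dd t$. Here $\E_k$ refers to one episode under $\pi_k$, with $\pi_k$ and $F_k$ frozen.

On $\Omega_0$, the bound on $\bar Q_k$ says that the realized sequence $(\pi_k,F_k)_{k\le n}$ satisfies the hypothesis of Proposition~\ref{prop:explore} with $B\lesssim1+H+n\eps^2$. That proposition holds for every deterministic sequence, so it applies to the realized one. The intensity terms therefore contribute $\lesssim r(n\eps+\sqrt{n(1+H)})$. Insert Steps 2 and 3 in \eqref{eq:decomp} to conclude.
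\end{proof}

\section{Lower bound and minimax regret}\label{sec:lower}

Let $\mathcal K$ be any set of Borel functions with $0\le\phi\le L\varpi$. We define a class $\mathcal M(\mathcal K)$ in which only the kernel is unknown. Take $m=d=1$, $A=\{1,2\}$ and
\[
 x_0=0,\quad b=\sigma=c=0,\quad\gamma=\mu=1,\quad g(x)=\min\{(x-1)_+,1\},\quad\Phi(\cdot,a)=\phi_a\in\mathcal K .
\]
Then $X=N$, and the cost is the probability of a second event. In this section constants may also depend on a fixed $T_0\in(0,T)$.

We need a prior that is spread out but whose mean is hard to move. The next lemma finds one on any finite set. The idea of passing to a component that satisfies a transport inequality appears, in another setting, in \cite{Aus}. We write $\bar\rho$ for the mean of a measure $\rho$.

\begin{lemma}\label{lem:prior}
Let $\mathcal F$ be a finite subset of an affine Hilbert space, with $|\mathcal F|\ge16$ and diameter at most $D$. There is a probability $\rho$ on $\mathcal F$ with $\max\rho\le3/4$ and
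\[
 \|\bar\rho'-\bar\rho\|^2\le\frac{2D^2}{\log|\mathcal F|}\KL(\rho'\,\|\,\rho)\qquad\text{for every probability }\rho'\text{ on }\mathcal F .
\]
\end{lemma}

\begin{proof}
Let $h=\log|\mathcal F|$ and fix $\phi_0\in\mathcal F$. Let $\rho$ maximize
\[
 \Theta(\rho)=\Ent(\rho)+\frac h{2D^2}\|\bar\rho-\phi_0\|^2,
\]
where $\Ent$ is the Shannon entropy. The entropy has infinite slope at the boundary of the simplex. So $\rho$ has full support, and the first variation of $\Theta$ vanishes at $\rho$. Expanding both terms exactly around $\rho$ gives
\[
 0\ge\Theta(\rho')-\Theta(\rho)=-\KL(\rho'\,\|\,\rho)+\frac h{2D^2}\|\bar\rho'-\bar\rho\|^2 .
\]
Comparison with the uniform law gives $\Ent(\rho)\ge h/2$. On the other hand, $\Ent(\rho)\le\log2+(1-\max\rho)h$ and $\log2\le h/4$. Hence $\max\rho\le3/4$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mathcal F\subset\mathcal K$ be finite with $|\mathcal F|\ge16$. Suppose that any two distinct elements are at least $\eps$ apart in $L^1(0,T_0)$ and at most $D$ apart in $L^2(0,T)$. Then there is a prior on $\mathcal M(\mathcal F)$ under which every algorithm satisfies, for every $k\le n+1$,
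\[
 \E\big[J_{M^*}(\pi_k)-V_{M^*}\big]\ge\frac\eps C-CD^2\sqrt{\frac n{\log|\mathcal F|}} .
\]
In particular, $\mathcal R_n(\mathcal M(\mathcal K))$ is at least $n$ times the right-hand side.
\end{theorem}

\begin{proof}
Draw $\phi_1,\phi_2$ independently from the law $\rho$ of Lemma~\ref{lem:prior}. Let $\mathcal O$ consist of the seed and the episodes before $k$. Let $\rho_a$ be the law of $\phi_a$ given $\mathcal O$.

\paragraph{Step 1: information.}
Consider two models of $\mathcal M(\mathcal F)$, with intensities $\lambda,\lambda'\ge1$. By the likelihood formula for point processes \cite{Jac}, the relative entropy between their laws of $\mathcal O$ is
\[
 \E\sum_{l<k}\int_0^T\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\dd t\le\E\sum_{l<k}\int_0^T(\lambda-\lambda')^2\dd t\le CnD^2 .
\]
The last step uses $\int_0^T(\lambda-\lambda')^2\dd t\le2N_T^2D^2$ and Lemma~\ref{lem:tails}. By convexity, the mutual information between $(\phi_1,\phi_2)$ and $\mathcal O$ obeys the same bound. Thus $\E\KL(\rho_a\,\|\,\rho)\le CnD^2$, and Lemma~\ref{lem:prior} gives
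\begin{equation}\label{eq:post}
 \E\|\bar\rho_a-\bar\rho\|_{L^1(0,T)}\le CD^2\sqrt{n/\log|\mathcal F|}.
\end{equation}

\paragraph{Step 2: loss in one episode.}
Let $\alpha(s,\tau)$ be the action of $\pi_k$ at time $s+\tau$ when the only event so far occurred at $s$. This function is determined by $\mathcal O$, and
\[
 J_{M^*}(\pi_k)=\int_0^Te^{-s}\Big[1-\exp\Big(-(T-s)-\int_0^{T-s}\phi_{\alpha(s,\tau)}(\tau)\dd\tau\Big)\Big]\dd s .
\]
Compare this with the control that always selects the smaller kernel. The exponents are bounded, so
\[
 J_{M^*}(\pi_k)-V_{M^*}\ge\frac1C\int_0^{T-T_0}\!\!\int_0^{T_0}\big(\phi_{\alpha(s,\tau)}-\phi_1\wedge\phi_2\big)(\tau)\dd\tau\dd s .
\]
Conditioning on $\mathcal O$ gives, pointwise in $(s,\tau)$,
\[
 \E\,\phi_\alpha\ge\bar\rho-\sum_{a=1}^2\E|\bar\rho_a-\bar\rho|,\qquad\text{while}\qquad\E[\phi_1\wedge\phi_2]=\bar\rho-\tfrac12\E|\phi_1-\phi_2| .
\]
Since $\Prob(\phi_1\ne\phi_2)\ge1/4$, we have $\E\|\phi_1-\phi_2\|_{L^1(0,T_0)}\ge\eps/4$. Together with \eqref{eq:post}, this proves the theorem.
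\end{proof}

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $p>0$. Suppose that, for small $\eps$, the $\eps$-entropy of $\mathcal K$ is at least $c_1\eps^{-p}$ in $L^1(0,T_0)$ and at most $c_2\eps^{-p}$ in $L^2(0,T)$, where $c_1,c_2>0$. Then, for large $n$,
\[
 C^{-1}n^{\frac{p+1}{p+2}}\le\mathcal R_n(\mathcal M(\mathcal K))\le C(\log n)^C\,n^{\frac{p+1}{p+2}} .
\]
The upper bound holds for all $m$, $d$, finite $A$ and costs, under Assumption~\ref{ass:standing}, whenever
\begin{itemize}
\item every $\Phi_{ij}(\cdot,a)$ is an unknown element of $\mathcal K$, and
\item $b,\sigma,\gamma,\mu$ are linear combinations of finitely many known bounded continuous functions, with bounded unknown coefficients.
\end{itemize}
Here $C$ may also depend on $\mathcal K$, on $|A|$ and on this parametrization.
\end{theorem}

\begin{proof}
For the upper bound, Assumption~\ref{ass:class} holds with bounded $r$ and $q$, with $S=1$ and $\eta=1/n$. Since $\varpi\ge1$, we have $H(\eps)\le C\eps^{-p}$. Take $\eps=n^{-1/(p+2)}$ in Theorem~\ref{thm:upper}.

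For the lower bound, take a subset of $\mathcal K$ that is $\eps$-separated in $L^1(0,T_0)$ and has log-cardinality at least $c_1\eps^{-p}$. Cover $\mathcal K$ by $L^2$-balls of radius $R\eps$, where $c_2R^{-p}=c_1/2$. One ball contains a part $\mathcal F$ of the separated set with $\log|\mathcal F|\ge c_1\eps^{-p}/2$. Theorem~\ref{thm:lower} with $D=2R\eps$ gives a loss of at least $\eps/C-C\eps\sqrt{n\eps^{p+2}}$ per episode. Take $\eps$ to be a small multiple of $n^{-1/(p+2)}$.
\end{proof}

\begin{remark}[Sample complexity]
A policy drawn uniformly from $\pi_1,\dots,\pi_n$ has expected suboptimality $\Reg_n/n$. Theorem~\ref{thm:lower} with $k=n+1$ applies to any policy produced after $n$ episodes, however they were explored. So $\eps^{-2-p}$ episodes are necessary and, up to logarithms, sufficient for expected suboptimality $\eps$.
\end{remark}

\begin{remark}[An entropy condition is necessary]
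Suppose that $\mathcal K$ is not totally bounded in $L^1(0,T)$, as when it contains all kernels allowed by (S3). Assume $\beta=0$. For some $T_0$ and $\eps$, there are arbitrarily large sets $\mathcal F$ as in Theorem~\ref{thm:lower}, with $D\le L\sqrt T$. The minimax regret is then linear in $n$.
\end{remark}

\section{Illustrations}\label{sec:ex}

Rates in this section are up to logarithms, and constants may depend on the class. Unless stated otherwise, $A$ is finite and $b,\sigma,\gamma,\mu$ are parametrized as in Theorem~\ref{thm:minimax}.

\paragraph{H\"older and monotone kernels.}
The nonnegative functions in a H\"older ball of exponent $\alpha>0$ have $p=1/\alpha$. Uniformly bounded nonincreasing functions have $p=1$. The upper entropy bounds are \cite[Theorems~2.7.1 and~2.7.5]{VW}. The lower ones follow in the usual way, by adding small disjoint bumps to a decreasing linear function. The minimax regrets are therefore $n^{(\alpha+1)/(2\alpha+1)}$ and $n^{2/3}$.

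The rate $n^{2/3}$ persists for all nonincreasing kernels below $L\varpi$. On the block $(2^{-j-1}T,2^{-j}T]$, they lie in a copy of the bounded class scaled by $C2^{-j(1-\beta)/2}$ in our seminorm. Covering this block to accuracy $\eps2^{-j(1-\beta)/4}/C$ and summing over $j$ gives $H(\eps)\le C/\eps$.

\paragraph{Exponential, Erlang and power-law kernels.}
The completely monotone kernels below $L\varpi$ include positive mixtures of exponentials, shifted power laws and the fractional kernel $\varpi$. They extend to the right half-plane with $|\phi(z)|\le\phi(\operatorname{Re}z)$. On each dyadic block, a Taylor polynomial of degree $O(\log(1/\eps))$ therefore reaches accuracy $\eps$. Only $O(\log(1/\eps))$ blocks matter. Hence $H(\eps)=O(\log^3(1/\eps))$, as in the bounded case \cite{GLW}. Erlang kernels with parameters in a compact set have $H(\eps)=O(\log(1/\eps))$.

In both cases the regret is $\sqrt n$. This is optimal as soon as the amplitude is unknown: apply Theorem~\ref{thm:lower} to sixteen multiples of one bounded kernel, spaced by a small multiple of $n^{-1/2}$.

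The same upper bound holds for $A=[0,1]$ and the kernels $Q(a)\phi(\tau)$ of \cite{BMY}, where $Q(a)=1-c_{\rm eff}\,a/(a_{\rm half}+a)\ge0$. The two parameters of $Q$ may be unknown in a compact subset of $(0,\infty)^2$. Since $Q$ is analytic, its Chebyshev expansion gives (A1) with $\eps=1/n$ and $r=O(\log n)$.

\paragraph{Nonparametric state coefficients.}
Let $b,\sigma,\gamma$ lie in a H\"older ball of exponent $s$ in all $d_*=1+d+d_a$ variables. Take for $w_j$ tensor hat functions of mesh proportional to $\eta^{1/s}$, and for $\chi_j$ normalized Taylor monomials. Then $q$ is bounded and $S\lesssim\eta^{-d_*/s}$. The second term in Theorem~\ref{thm:upper} becomes $n^{(s+d_*)/(2s+d_*)}$. It is added to the kernel term, not multiplied by it.

\paragraph{Lipschitz baselines.}
If the unknown baseline is only Lipschitz in the state, the rank in (A1) is too large for Theorem~\ref{thm:upper} to be useful. For analytic kernels, the local tests alone handle this case. This covers exponential, Erlang and shifted power-law kernels.

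\begin{proposition}
Let $\beta=0$. Suppose that $b,\sigma,\gamma,\mu$ are $L$-Lipschitz in $(t,x,a)$ and that $\Phi$ is $L$-Lipschitz in $a$. Suppose also that each $\Phi_{ij}(\cdot,a)$ extends holomorphically, with bound $L$, to a fixed neighbourhood of $[0,T]$. The class of all such models has minimax regret $\lesssim n^{(d_*+1)/(d_*+2)}$.
\end{proposition}

\begin{proof}
Take hat functions of mesh $h=n^{-1/(d_*+2)}$, so that $S\lesssim h^{-d_*}$. Let $P_l$, $l\le C\log n$, be the Chebyshev polynomials of $[0,T]$. On $\{w_j>0\}$ and before $\zeta$, each intensity is within $\eta=C\kappa h$ of a combination of $1$ and the filters $\int_{(0,t)}P_l(t-s)\dd N^i_s$, with bounded coefficients.

After normalization these are $q\lesssim1$ predictable features. Include their rounded coefficients in the lists that define the candidates. Replace the intensity tests by local tests with clock $\dd t$, output $\dd N^i$ and weight $w_j$. The predictors are bounded by $L\kappa+2$ on $\{w_j>0\}$. So the local part of Lemma~\ref{lem:conf} and Steps 1 and 2 of Theorem~\ref{thm:upper} apply unchanged, with $\eps$ replaced by $\eta$.

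Step 2 now also gives $\sum_k\int_0^\zeta|\Delta\lambda^i|^2\dd t\lesssim n\delta^2$, and the Cauchy--Schwarz inequality replaces Step 3. The regret is $\lesssim n\delta\lesssim nh$.
\end{proof}

We do not know the minimax regret when a merely Lipschitz, state-dependent baseline and a rough kernel are both unknown. It is also open whether the rates of Theorem~\ref{thm:minimax} can be attained in polynomial time.

\end{document}
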